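# Sharp Round Complexity of Inverse-Residual Markov Subsampling for Kernel Regression with Contaminated Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel-based robust Markov subsampling (KRMS) samples observations in inverse proportion to their residuals, refits, and repeats. Its theory treats the underlying Metropolis chain as rapidly mixing and bounds the risk through the share of outliers retained. We determine the limits of this approach when responses have a positive Lipschitz density near the fit. Rejections are recorded as repeats, as the stationary law in that theory requires.

For a fixed pilot and a pool of size $N$, a stationary subsample of size $N^\alpha$ is one repeated observation with probability tending to $1-\alpha$. We then study chains of length $n$, restarted in each round with a short burn-in on a sufficiently large pool. We assume a univariate symmetric periodic Gaussian kernel, a smooth conditional median different from the conditional mean, and a regularization parameter $n^{-1+o(1)}$ separated from the kernel eigenvalues. Each round is then asymptotically a Newton step for median regression, damped by $1/\ln n$. After $s(\ln n)^2$ rounds the distance to the median is $n^{-s+o_p(1)}$ for $s<1/2$, and at most $n^{-1/2+o_p(1)}$ for $s>1/2$.

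The same lower bound holds for classical iteratively reweighted least squares in a fixed-dimensional linear model with smooth noise and little or no residual smoothing. An example shows that the share of outliers can vanish while the excess risk does not.

## 1 Introduction

Subsampling is attractive for large contaminated datasets because one device promises both cheaper fitting and protection against outliers. A common recipe favors observations that agree with a pilot fit and then uses the new fit as the next pilot. Its cost is the cost of one round times the number of rounds, so a guarantee for a single subsample leaves half of the question open.

The KRMS paper (Anonymous, n.d.) brings this recipe to reproducing kernel Hilbert spaces (RKHS), following the gradient-based sampler of Gong et al. (2020). Its Theorem 1 shows that a Metropolis chain on the data is uniformly ergodic, with stationary probabilities inversely proportional to a residual score. Its Theorem 3 gives squared error $(\ln n)^{1/2}/n$ for uniformly ergodic samples of size $n$. Its Theorem 8 bounds the excess risk by a vanishing term plus a multiple of the retained contamination proportion $\theta'$. The population analysis assumes that the score is bounded away from zero. When responses have a positive density near the fit, this assumption fails, and the sampling weight has a logarithmically divergent mean.

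Related work falls into three groups.

1. Liu (1996) and Mengersen & Tweedie (1996) determine the convergence rate of independence samplers with bounded weights. Deligiannidis & Lee (2018) and Daeijavad & Asoodeh (2026) allow unbounded weights. These works require a normalizable target, which the population chain here lacks.
2. Chains with heavy-tailed holding times are studied as trap models, starting with Bouchaud (1992). We borrow this viewpoint, together with the decomposition into accepted states and multiplicities used by Douc & Robert (2011) and Deligiannidis & Lee (2018).
3. Refitting with exact inverse-residual weights is iteratively reweighted least squares (IRLS), which goes back to Weiszfeld (1937) and Schlossmacher (1973). Known analyses give worst-case upper bounds (Beck, 2015), or linear rates under sparsity of the signal or of the corruption (Daubechies et al., 2010; Mukhoty et al., 2019; Peng et al., 2022). We know of no earlier sharp iteration count under continuous noise, for either IRLS or Markov subsampling.

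This paper makes three contributions. First, for a fixed pilot and continuous responses, we find the limit law of the spectral gap. Running the chain to stationarity collapses the subsample with positive probability unless its size is $N^{1-o(1)}$.

Second, for restarted chains under Conditions 1 and 2 below, we identify the whole trajectory of the estimator. With regularization $n^{-1+o(1)}$, reaching error $n^{-1/2+o(1)}$ about the conditional median takes $(1/2+o(1))(\ln n)^2$ rounds. The constant does not depend on the response law, the design density or the kernel-norm factor in the score. The trajectory also shows that $\theta'$ does not control the risk.

Third, for IRLS in a fixed-dimensional linear model with smooth noise, we prove the same lower bound for every smoothing schedule bounded by $(\ln N)^2/N$, and we show that it is attained.

Section 2 fixes the model and Section 3 specifies the procedure. Section 4 states the results, Section 5 gives two examples, and Section 6 concludes. Tools and proofs are in Appendices A and B.

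## 2 PRELIMINARIES

### 2.1 REGRESSION MODEL

Observations $z=(x,y)\in[0,\pi]\times\mathbb R$ have a fixed law $\mathcal P$, for example a Huber mixture $(1-\theta)\mathcal F+\theta\mathcal Q$. Let $q$ be the density of $X$ and $F(y|x)$ the conditional distribution function of $Y$. Write $m_0$ for the conditional mean and $m$ for the conditional median.

The subsample size is $n$, the pool size is $N$, and $L=\ln n$. The norm of $L^2[0,\pi]$ is $\|\cdot\|$. Positive constants $c,C$ may change between occurrences, including in exponents. They never depend on $n$, $N$ or the current pilot.

### 2.2 REPRODUCING KERNEL HILBERT SPACE

We use the symmetric periodic Gaussian kernel of the KRMS theory, with fixed $\omega>0$:
$$K(x,x')=\sum_{k\ge0}\lambda_k\phi_k(x)\phi_k(x'),\qquad \lambda_k=e^{-\omega^2k^2/2}.$$
Here $\phi_0=\pi^{-1/2}$ and $\phi_k(x)=(2/\pi)^{1/2}\cos kx$. Its RKHS $\mathcal H_\omega$ consists of the functions $g=\sum g_k\phi_k$ with $J(g)=\sum g_k^2/\lambda_k<\infty$. The fit to a subsample is
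$$\arg\min_{g\in\mathcal H_\omega}\ \frac1n\sum_{i=1}^n\{y_i-g(x_i)\}^2+\lambda J(g).\tag{1}$$

## 3 METHODOLOGIES

Given a pilot $f$, the inverse score of an observation is
$$v(z)=\frac{d(x)}{|y-f(x)|}.$$
We allow any fixed measurable $d$ bounded above and away from zero. The population version of the KRMS choice is $d(x)=\{\mathbb EK(X,x)^2\}^{1/2}$.

**Algorithm 1** (Inverse-residual Markov subsampling, with burn-in $t_0\le\sqrt n$)

1. Obtain $f_0$ by applying (1) to $n$ independent draws from $\mathcal P$.
2. In round $t+1$, compute $v$ from $f_t$ and draw an initial state from $\mathcal P$.
3. From state $z$, propose $z'\sim\mathcal P$. Move to $z'$ with probability $\min\{1,v(z')/v(z)\}$, and otherwise repeat $z$.
4. Generate $t_0+n$ states. Apply (1) to the last $n$ to obtain $f_{t+1}$, and return to step 2.

**Remark 1.** (i) Step 3 is the chain whose stationary law appears in Theorems 1 and 2 and Lemma 1 of the KRMS paper. That paper's pseudocode stores accepted proposals only, which gives a different stationary law, namely $\nu$ in Appendix A.2. Our lower bounds do not apply to the accepted-only variant.

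(ii) Proposals from $\mathcal P$ are also the convention in that paper's Appendix B. Our results for the first $L^3$ rounds transfer to proposals drawn with replacement from an i.i.d. pool with $N/(n^2L^6)\to\infty$. Indeed, only $O(nL^3)$ indices are drawn, so with probability tending to one none is drawn twice.

The empirical factor $\{N^{-1}\sum_jK(x_j,x)^2\}^{1/2}$ may also replace $d$. It is uniformly within $O_p(N^{-1/2})$ of its limit, by a second-moment bound in the Sobolev space $H^1$. With shared acceptance uniforms, all decisions therefore agree with probability tending to one.

## 4 THEORETICAL RESULTS

**Condition 1.** The density $q$ is bounded above and away from zero, and $\mathbb EY^2<\infty$. There is a compact interval $I$ such that, on $[0,\pi]\times I$, the derivative $p(y|x)=\partial_yF(y|x)$ exists and is positive, and $F$ and $p$ are Lipschitz in $(x,y)$. The functions $m_0$ and $m$ take values in the interior of $I$. Moreover, $m_0$ is Lipschitz, $m\in\mathcal H_\omega$, and $m_0\ne m$.

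No density is required outside $I$. Fix a compact interval $I_0$ in the interior of $I$ whose own interior contains the ranges of $m_0$ and $m$. A pilot is *admissible* if it takes values in $I_0$.

### 4.1 VALIDITY OF SUBSAMPLING

We first consider the chain on a finite pool, run to stationarity.

**Theorem 1.** *Suppose that Condition 1 holds, and fix an admissible pilot. Run step 3 with uniform proposals on a pool of $N$ independent observations.*

*(i) The spectral gap $\gamma_N$ satisfies $N\gamma_N/\ln N\xrightarrow{d}\mathrm{Exp}(1)$.*

*(ii) If $n=N^{\alpha+o(1)}$ with $0<\alpha\le1$, the probability that $n$ consecutive states of the stationary chain are all the same observation tends to $1-\alpha$.*

The chain is uniformly ergodic for each pool, but its relaxation time has order $N/\ln N$. On the event in (ii), the fit is a multiple of a single function $K(x,\cdot)$. For $\alpha<1$ it is therefore inconsistent for every fixed target not of that form.

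### 4.2 ASYMPTOTIC PROPERTIES OF ESTIMATOR

Restarting the chain avoids this collapse.

**Condition 2.** For some $\vartheta>0$, $\lambda=n^{-\vartheta+o(1)}$ and $\min_k|\ln(\lambda/\lambda_k)|/\ln L\to\infty$.

Near $\ln\lambda$, consecutive values of $\ln\lambda_k$ are of order $\sqrt L$ apart. Separation thus excludes only a vanishing proportion of parameters on the logarithmic scale. For the KRMS choice $\lambda\asymp\sqrt L/n$, it holds along a set of $n$ of logarithmic density one, and limits may be taken along that set.

Define a path $(m_\tau)_{\tau\ge0}$ from the mean to the median by
$$F(m_\tau(x)|x)-\tfrac12=e^{-\tau}\{F(m_0(x)|x)-\tfrac12\}.\tag{2}$$
This is the continuous Newton flow for the equation $F(y|x)=1/2$.

**Theorem 2.** *(Limiting trajectory) Under Conditions 1 and 2, Algorithm 1 satisfies*
$$\max_{0\le t\le L^3}\|f_t-m_{t/L}\|_\infty\xrightarrow{p}0.$$

In particular, after $o(\ln n)$ rounds the estimator is asymptotically still the nonrobust pilot.

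**Theorem 3.** *(Sharp number of rounds) Suppose that Conditions 1 and 2 hold. Put $s_*=\min(1,\vartheta)/2$, fix $s>0$, and let $T=\lfloor sL^2\rfloor$.*

*(i) If $s<s_*$, both $\|f_T-m\|$ and $\min_{t\le T}\|f_t-m\|$ equal $n^{-s+o_p(1)}$.*

*(ii) If $s>s_*$, then $\|f_T-m\|^2=O_p\{L^C(n^{-1}+\lambda)\}$.*

For $\lambda\asymp\sqrt L/n$, the rate in Theorem 3 of the KRMS paper is thus reached, about the median and up to logarithms, once $s>1/2$. For $s<1/2$ it is missed by a power of $n$, even if an oracle selects the best iterate.

### 4.3 GENERALIZATION BOUND

Let $f_*$ be the regression function of the clean law $\mathcal F$. Let $\theta'_T$ be the share of contaminated states in the subsample of round $T$.

**Corollary 1.** *Suppose that Conditions 1 and 2 hold for $\mathcal P=(1-\theta)\mathcal F+\theta\mathcal Q$, and that responses under $\mathcal Q$ lie outside $I$. For any deterministic sequence $1\le T\le L^3$,*
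$$\theta'_T=O_p(1/L),\qquad \int(f_T-f_*)^2d\mathcal F_X=\int(m_{T/L}-f_*)^2d\mathcal F_X+o_p(1).$$

In Example 2 below, the last integral stays away from zero. Hence Algorithm 1 admits no excess-risk bound $o_p(1)+\Psi(\theta'_T)$ with $\Psi(u)\to0$ as $u\to0$. The proof of Theorem 8 in the KRMS paper takes the clean component of the sampling law to be $\mathcal F$, whereas residual-based sampling tilts that component.

### 4.4 EXACT REWEIGHTING

The slowdown also occurs without Monte Carlo error. Consider $N$ independent observations of $Y=X^\top\beta_*+\xi$ in fixed dimension, and the IRLS iteration
$$\beta_{t+1}=\arg\min_\beta\sum_{i=1}^N\frac{(Y_i-X_i^\top\beta)^2}{\max\{|Y_i-X_i^\top\beta_t|,\rho_t\}}.$$
The same data are used in every iteration. The smoothing levels $\rho_t$ may depend on the data, and $\rho_t=0$ is allowed when no residual vanishes.

**Theorem 4.** *Let $X$ be bounded with $\mathbb EXX^\top$ nonsingular. Let $\xi$ be integrable and independent of $X$, with median zero and a bounded, Lipschitz, everywhere positive density. Fix $\beta_0\ne\beta_*$ and $s>0$. Put $\ell=\ln N$, $\bar\rho=\ell^2/N$ and $T=\lfloor s\ell^2\rfloor$.*

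*(i) If $s<1/2$ and all $\rho_t\le\bar\rho$, then $\min_{t\le T}|\beta_t-\beta_*|\ge N^{-s-o_p(1)}$.*

*(ii) If all $\rho_t=\bar\rho$, then $|\beta_T-\beta_*|=N^{-s+o_p(1)}$ for $s<1/2$, and $|\beta_T-\beta_*|=O_p(\sqrt{\ell/N})$ for $s>1/2$.*

## 5 EXAMPLES

In both examples $X$ is uniform and independent of $Y$, clean responses are uniform on $[-1,1]$, and $\theta=1/5$. Thus $f_*=0$, and Condition 1 holds with $I=[-1/2,1/2]$. We take $\lambda$ as in Condition 2 with $\vartheta=1$.

**Example 1** (Slow recovery). Let outliers equal $4$ or $-2$ with equal probability. Then $m=f_*$ and $m_\tau=e^{-\tau}/5$. The algorithm recovers the truth, but after $s(\ln n)^2$ rounds with $s<1/2$ its excess risk is $n^{-2s+o_p(1)}$.

**Example 2** (Purity without accuracy). Let outliers equal $2$. Then $m_\tau=1/4+(3/20)e^{-\tau}$. In any round $1\le T\le L^3$, the subsample is asymptotically free of outliers, while the excess risk is at least $1/16-o_p(1)$.

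## 6 CONCLUSION

Inverse-residual weights place most of their mass on observations very close to the current fit. Under our conditions this removes gross outliers from the subsample, and it also limits each refit to a fraction $1/\ln n$ of the Newton step. The resulting number of rounds has a sharp constant, shared by classical IRLS.

We have not treated regularization parameters close to a kernel eigenvalue, or the exponentially small parameters used for Sobolev targets. The logarithmic power in Theorem 3(ii) is not optimized.

## A MAIN TOOLS FOR THEORETICAL RESULTS

### A.1 TOOLS FOR THE FUNCTION SPACE

Set
$$D=\max\{k:\lambda_k\ge\lambda\},\qquad \varepsilon^2=\max\{\lambda/\lambda_D,\ \lambda_{D+1}/\lambda\},\qquad \delta=n^{-1/2}+\lambda^{1/2}.$$
Condition 2 gives $D\asymp\sqrt L$ and $\varepsilon L^C\to0$ for every $C$.

Let $V=\operatorname{span}(\phi_0,\dots,\phi_D)$ and $\phi=(\phi_0,\dots,\phi_D)^\top$. We identify elements of $V$ with their coefficient vectors. Write $g=g^\flat+g^\sharp$ with $g^\flat\in V$ and $g^\sharp\perp V$. Cauchy–Schwarz and the definition of $\varepsilon$ give
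$$\|g^\flat\|_\infty\le C\sqrt D\|g^\flat\|,\qquad \|g^\sharp\|_\infty^2\le C\lambda_{D+1}J(g^\sharp)\le C\varepsilon^2\lambda J(g),\qquad \sum_{k\le D}\Big(\frac{\lambda g_k}{\lambda_k}\Big)^2\le\varepsilon^2\lambda J(g).\tag{3}$$
The Hilbert norm defined by $|g|_*^2=\|g^\flat\|^2+\lambda_{D+1}J(g^\sharp)$ therefore satisfies $\|g\|\le|g|_*$ and $\|g\|_\infty\le C\sqrt D|g|_*$.

If $g$ has a bounded Lipschitz constant, the identity $\sum k^2g_k^2=\|g'\|^2$ gives
$$\|g^\sharp\|\le C/D,\qquad\|g^\sharp\|_\infty\le C/\sqrt D.\tag{4}$$

Define $U(x,y)=\{1/2-F(y|x)\}/p(y|x)$ and write $U(f)=U(\cdot,f(\cdot))$. The function $U$ is Lipschitz, $U(m)=0$, and $\partial_yU=-1+O(|y-m(x)|)$ almost everywhere. Hence, for admissible $f$ and $g$,
$$\|U(f)-U(g)+f-g\|\le C(\|f-m\|_\infty+\|g-m\|_\infty)\|f-g\|.\tag{5}$$
By (2), $\partial_\tau m_\tau=U(m_\tau)$ and $\|m_\tau-m\|_\infty\le Ce^{-\tau}$. Since $p\ge c$, both $m_\tau$ and $U(m_\tau)$ are Lipschitz in $x$, uniformly in $\tau$.

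For admissible $f$, put $h_f(x)=2q(x)d(x)p(f(x)|x)$, so that $c\le h_f\le C$. Let $\Pi_f$ be the orthogonal projection onto $V$ in $L^2(h_f\,dx)$. Then $\|\Pi_fg\|\le C\|g\|$ and $\|g-\Pi_fg\|\le C\|g^\sharp\|$.

### A.2 TOOLS FOR THE MARKOV CHAIN

Fix an admissible pilot. Expectations of functions of one observation are under $\mathcal P$, and $v'$ denotes an independent copy of $v$. The event $v>u$ is $|Y-f(X)|<d(X)/u$. Thus, uniformly in $x$ and $u\ge1$,
$$q(x)\Pr(v>u|x)=\frac{h_f(x)}u+O(u^{-2}),\qquad q(x)\,\mathbb E[v1_{v\le u}|x]=h_f(x)\ln u+O(1).\tag{6}$$
The second formula follows by integrating the first. Consequently $G(u)=\mathbb E\min(u,v)\asymp\ln(1+u)$ for all $u>0$, and $\gamma=\mathbb EG(v)\asymp1$.

Let $Z_1,Z_2,\dots$ be the initial state and the successive accepted states, and let $M_j$ be their holding times. Given these states, the $M_j$ are independent geometric variables with means $v(Z_j)/G(v(Z_j))$. The chain $(Z_j)$ has transition kernel and reversible law
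$$\mathsf K(z,dz')=\frac{\min(v,v')}{G(v)}\,\mathcal P(dz'),\qquad \nu(dz)=\frac{G(v)}\gamma\,\mathcal P(dz).$$

**Lemma 1.** *On the mean-zero subspace of $L^2(\nu)$, $\|\mathsf K\|\le1-c$.*

*Proof.* Relative to $\nu$, the kernel is $\gamma\min(v,v')/\{G(v)G(v')\}$. It is positive semidefinite, so $0\preceq\mathsf K\preceq\mathrm{Id}$. Splitting at $v'=\sqrt u$ and using (6) gives $\mathbb E[\min(u,v')^2/G(v')]\le Cu/\ln u$ for $u\ge2$. The Hilbert–Schmidt norm therefore satisfies
$$\|1_{v>u}\mathsf K\|_{\rm HS}^2\le C\,\mathbb E[v(\ln v)^{-2}1_{v>u}]\le C/\ln u.$$
Fix a constant $u$ for which this is at most $1/100$ and $\nu(v\le u)\ge1/2$.

Let $g$ have mean zero and norm one, and put $e=\langle g,(\mathrm{Id}-\mathsf K)g\rangle$. We must show that $e\ge c$, so we may assume $e\le1/100$. Since $\|(\mathrm{Id}-\mathsf K)g\|^2_{L^2(\nu)}\le e$, we get $\|g1_{v>u}\|_{L^2(\nu)}\le1/5$. On $\{v,v'\le u\}$ the kernel is at least $\gamma/u$, because $G(v)\le v$. Restricting the Dirichlet form to this set gives
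$$e\ge\frac\gamma u\Big\{\nu(v\le u)\int_{v\le u}g^2d\nu-\Big(\int_{v\le u}g\,d\nu\Big)^2\Big\}\ge\frac\gamma u\Big(\frac{12}{25}-\frac1{25}\Big).\qquad\square$$

Interpolate $k\mapsto\sum_{j\le k}M_j$ linearly. Let $\kappa_1$ and $\kappa_2$ be the real indices at which it equals $t_0$ and $t_0+n$, and put $\kappa=\kappa_2-\kappa_1$. Since $M_j\ge1$, we have $\kappa_1\le\sqrt n$ and $\kappa\le n$. Below, $\sum_i$ runs over the $n$ retained states.

**Lemma 2.** *We have $\Pr(\kappa<n/L^5)\le CL^{-4}$. For every Hilbert-valued function $\psi$,*
$$\mathbb E\Big\|\sum_i\psi(z_i)-\frac\kappa\gamma\mathbb E[v\psi]\Big\|^2\le Cn\,\mathbb E[(1+v)^2\|\psi\|^2],\tag{7}$$
*whenever the right side is finite.*

*Proof.* At a point of weight $u$, the density of $Z_2$ relative to $\mathcal P$ is $\mathbb E[\min(v,u)/G(v)]$. Splitting at $v=1$ bounds it by
$$CG(u)+C\min\{1,u\,\mathbb E(1/v)\}\le CG(u).$$
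From index 2 onward, the law of $(Z_j,M_j)$ is thus at most $C$ times the stationary law.

The stationary mean of $M_j\psi(Z_j)$ is $\mathbb E[v\psi]/\gamma$. Its second moment, both in stationarity and for $j=1$, is at most $\sigma^2=C\,\mathbb E[(1+v)^2\|\psi\|^2]$. This uses $\mathbb E[M_j^2|Z_j]\le2v^2/G(v)^2$.

The transition operator of $(Z_j,M_j)$ averages over the holding time and then applies $\mathsf K$. By Lemma 1, its Poisson equation has a solution of $L^2$ norm at most $C\sigma$. The centered partial sums are therefore a martingale plus two boundary terms. Apply Doob's inequality to the martingale, and bound the largest squared boundary term by the sum of all of them. This gives
$$\mathbb E\max_{k\le2n}\Big\|\sum_{j\le k}M_j\psi(Z_j)-\frac k\gamma\mathbb E[v\psi]\Big\|^2\le Cn\sigma^2.$$
The retained sum is the difference of the interpolated partial sums at $\kappa_2$ and $\kappa_1$. This proves (7).

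Finally, by (6),
$$\mathbb E\min(M_j,n)\le C\,\mathbb E[(1+v)1_{v\le n}]+Cn\,\mathbb E[1_{v>n}\ln v]\le CL.$$
If $\kappa<n/L^5$, the first $\lceil2n/L^5\rceil$ of these truncated holding times sum to at least $n$. Markov's inequality gives the first claim. $\square$

### A.3 ONE ROUND IS A DAMPED NEWTON STEP

Call $f$ *regular* if $\|f^\sharp\|_\infty\le\sqrt\varepsilon\,(\|f-m\|+\delta)$.

**Proposition 1.** *Let $g$ be the output of one round with an admissible regular pilot $f$. There is a random variable $0\le\eta\le C$ with $\mathbb E\eta\le C\sqrt{\ln L/L}$ such that, with probability at least $1-CL^{-4}$, the function $g$ is regular and*
$$\Big\|g-f-\frac1L\Pi_fU(f)\Big\|\le\frac\eta L\|f-m\|+L^C\delta.\tag{8}$$

*Proof.* Put $r_i=y_i-f(x_i)$, $W=\Pi_fU(f)$, and
$$A=\sum_i\phi(x_i)\phi(x_i)^\top,\qquad b=\sum_ir_i\phi(x_i),\qquad H=\int h_f\phi\phi^\top dx.$$
Then $H\succeq c\,\mathrm{Id}$ and $\|W\|\le C\|f-m\|$. Each event imposed below fails with probability $O(L^{-4})$. The first is $\kappa\ge n/L^5$.

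*Step 1: the residual sum.* For every $\chi\in\mathcal H_\omega$,
$$\mathbb E[vr\chi(X)]=\mathbb E[d(X)\operatorname{sign}(r)\chi(X)]=\int h_fU(f)\chi\,dx.$$
Apply (7) to the functional $\chi\mapsto r\chi(x)$, with the norm dual to $|\cdot|_*$. The right side of (7) is at most $CnD$, because $v|r|=d$. By Chebyshev's inequality we may assume that, for all $\chi$,
$$\Big|\frac\gamma\kappa\sum_ir_i\chi(x_i)-\int h_fU(f)\chi\,dx\Big|\le L^8n^{-1/2}|\chi|_*.\tag{9}$$
In particular, $(\gamma/\kappa)b=HW+O(L^8n^{-1/2})$.

*Step 2: moderate weights.* Put $u=n/L^{16}$ and apply (7) to $\phi\phi^\top1_{v\le u}$ in Frobenius norm. The right side is at most $CnD^2u$. We may thus assume that the deviation is at most $L^2D\sqrt{nu}=o(\kappa)$. By (6),
$$\frac\gamma\kappa A=LH+E+R,\qquad\|E\|_{\rm op}\le C\ln L,\qquad R\succeq0,\tag{10}$$
where $R$ collects the states with $v>u$. Consequently $B=LH+E\succeq cL\,\mathrm{Id}$ and $A/n\succeq cL^{-4}\mathrm{Id}$.

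*Step 3: large weights.* Put $u'=nL^5$. Since $\nu(v>u')\le C\ln u'/u'$, we may assume that $v(Z_1)\le u$ and that $v(Z_j)\le u'$ for all $j\le2n$. Let $X_j$ be the covariate of $Z_j$, and set
$$S=\sup_{k\ge1}\frac1k\sum_{j=2}^{k+1}M_jW(X_j)^2\,1_{u<v(Z_j)\le u'}.$$
Then $W^\top RW\le CS$, because $\kappa_2\le2\kappa$. By (6), the stationary mean of a summand is at most $C\|W\|^2\ln L$. The maximal ergodic inequality gives $\Pr(S>y)\le C\|W\|^2\ln L/y$. Hence $\mathbb E\sqrt S\le C\|W\|\sqrt{\ln L}$.

*Step 4: the unpenalized update.* By (9) and (10),
$$A^{-1}b-\frac WL=-\frac1L(B+R)^{-1}(E+R)W+O(L^7n^{-1/2}).$$
For $w=(B+R)^{-1}RW$ we have
$$w^\top Bw=w^\top RW-w^\top Rw\le W^\top RW/4,$$
so $\|w\|\le C\sqrt{S/L}$. Also $\|(B+R)^{-1}EW\|\le C\|W\|\ln L/L$. Moreover, the vector $(B+R)^{-1}(E+R)W=W-L(B+R)^{-1}HW$ always has norm at most $C\|W\|$.

This proves (8) with $A^{-1}b$ in place of $g-f$, and with
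$$\eta=C\min\Big\{1,\ \frac{\ln L}L+\frac{\sqrt{S/L}}{\|W\|}\Big\},$$
where $0/0$ is read as zero.

*Step 5: the penalty.* Put $a=\|f-m\|+\delta$, and let $\langle\cdot,\cdot\rangle_n$ denote the subsample average of a product. Regularity and (3) give $\|f-m\|_\infty\le C\sqrt D\,a$. Together with (9), this yields
$$|\langle y-m,\chi\rangle_n|\le L^Ca|\chi|_*.$$
Let $e=g-m$ and $Q=\|e\|_n^2+\lambda J(e)$. Comparing the objective (1) at $g$ and at $m$ gives
$$Q\le4\langle y-m,e\rangle_n+4\lambda J(m).$$
By (3) and $A/n\succeq cL^{-4}\mathrm{Id}$, we have $|e|_*\le CL^2\sqrt Q$. Hence $Q\le L^Ca^2$ and $\lambda J(g)\le L^Ca^2$. By (3), both $\|g^\sharp\|_\infty$ and the norm of $(\lambda g_k/\lambda_k)_{k\le D}$ are at most $L^C\varepsilon a$.

The normal equations $\langle y-g,\phi_k\rangle_n=\lambda g_k/\lambda_k$ for $k\le D$ now read
$$(A/n)(g^\flat-f^\flat)=b/n+O(L^C\sqrt\varepsilon\,a).$$
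Thus $\|g-f-A^{-1}b\|\le L^C\sqrt\varepsilon\,a=o(a/L^2)$, which proves (8).

Finally, (8) implies $a\le L^C(\|g-m\|+\delta)$. The bound on $\|g^\sharp\|_\infty$ then shows that $g$ is regular. $\square$

## B PROOFS OF THEORETICAL RESULTS

### B.1 PROOF OF THEOREM 1

Let $v_1,\dots,v_N$ be the weights in the pool and $c_f=\int h_f$. By (6) and Chebyshev's inequality, for each $0<b<1$,
$$\frac{\sum_iv_i1_{v_i\le N^b}}{N\ln N}\xrightarrow{p}bc_f,\qquad\frac{\sum_iv_i}{N\ln N}\xrightarrow{p}c_f.\tag{11}$$
For the second limit, truncate at $N\sqrt{\ln N}$, a level that is exceeded with probability tending to zero. Formula (6) also gives $c_fN/\max_iv_i\xrightarrow{d}\mathrm{Exp}(1)$.

Liu (1996) shows that a finite independence sampler with target probabilities $\pi_i$ and proposal probabilities $p_i$ has spectral gap $\min_ip_i/\pi_i$. Here this equals $\sum_iv_i/(N\max_iv_i)$, which proves (i).

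By (11), the stationary mass of $\{v\le N^b\}$ tends to $b$. The probability of leaving state $i$ in one step is $N^{-1}\sum_{j\ne i}\min(1,v_j/v_i)$. With probability tending to one, it lies between $c/(1+v_i)$ and $C\ln N/v_i$ for all $i$.

Fix a small $\zeta>0$. A state with $v_i\le N^{\alpha-\zeta}$ is left within $n-1$ steps with probability tending to one. A state with $v_i>N^{\alpha+\zeta}$ is left within that time with probability tending to zero. Letting $\zeta\downarrow0$ proves (ii). $\square$

### B.2 PROOFS OF THEOREMS 2 AND 3

*The initial fit.* Comparison with the zero function gives $\lambda J(f_0)=O_p(1)$. By (3), $\|f_0^\sharp\|_\infty$ and the penalty terms in the first $D+1$ normal equations are $O_p(\varepsilon)$. The averages of $\phi\phi^\top$ and $y\phi$ are within $O_p(D/\sqrt n)$ of their expectations.

Hence $f_0$ is within $o_p(1/D)$ of the $L^2(q\,dx)$ projection of $m_0$ onto $V$. By (4), $\|f_0-m_0\|=O_p(1/D)$. Using (3), (4) and $m_0\ne m$, we see that $f_0$ is admissible and regular with probability tending to one.

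We apply Proposition 1 conditionally in each round and write $\eta_t$ for its random variable. We stop if its event fails or if a bound imposed below is violated, and set $\eta_t=0$ afterwards. The probability that the proposition's event fails within $L^3$ rounds is $O(1/L)$.

*The first $t_1=\lceil L\ln L\rceil$ rounds.* Put $e_t=f_t-m_{t/L}$. Impose $\|e_t\|_\infty\le c_0$ for a small constant $c_0$, which ensures admissibility. We have
$$m_{(t+1)/L}=m_{t/L}+U(m_{t/L})/L+O(L^{-2}).$$
By (4) and regularity, $\Pi_{f_t}$ changes $U(m_{t/L})$ and $e_t$ by $O(1/D)$. Thus (5) and (8) give
$$\|e_{t+1}\|\le\Big(1+\frac{-1+Cc_0+Ce^{-t/L}}L\Big)\|e_t\|+\frac CL\Big(\eta_t+\frac1D\Big).$$
Choose $c_0$ so that $Cc_0\le1$. Products of the leading factors are then bounded. Up to and including the stopping index,
$$\max_{t\le t_1}\|e_t\|\le C\|e_0\|+\frac CL\sum_{t<t_1}\Big(\eta_t+\frac1D\Big)=O_p\{L^{-1/2}(\ln L)^{3/2}\}.$$
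Since $\|e_t\|_\infty\le C\sqrt D\|e_t\|+C/\sqrt D$ and $D\asymp\sqrt L$, the maximal supremum norm tends to zero in probability. With probability tending to one, therefore, no stop occurs by time $t_1$.

Write $a_t=\|f_t-m\|$. By (8), $a_{t+1}\ge(1-C/L)a_t-L^C\delta$, and $a_0$ converges to a positive constant. Combining this with the estimate above, with probability tending to one,
$$L^{-C}\le a_{t_1}\le L^{-2/5}.\tag{12}$$

*The remaining rounds.* For $t\ge t_1$, impose instead $a_t\le L^{-1/3}$. Regularity then gives $\|f_t-m\|_\infty\le CL^{-1/12}$, so $f_t$ is admissible. Also $\|(f_t-m)^\sharp\|\le C\sqrt\varepsilon\,(a_t+\delta)$. Applying (5) with $g=m$, and then (8), yields
$$a_{t+1}=\Big(1-\frac{1+\zeta_t}L\Big)a_t+O(L^C\delta),\qquad|\zeta_t|\le\eta_t+CL^{-1/12}.\tag{13}$$

The $\eta_t$ are bounded and have conditional means $O(\sqrt{\ln L/L})$. By Azuma's inequality, their sum over a given block of $\lceil L\rceil$ consecutive rounds exceeds $L^{3/4}$ with probability at most $e^{-c\sqrt L}$. Take a union bound over all such blocks. With probability tending to one, uniformly for $t_1\le j\le t\le L^3$ up to the stopping index,
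$$\prod_{j\le i<t}\Big(1-\frac{1+\zeta_i}L\Big)=\exp\Big\{-(1+o(1))\frac{t-j}L+o(1)\Big\}.$$
Solving (13) gives
$$a_t=a_{t_1}\exp\Big\{-(1+o(1))\frac{t-t_1}L+o(1)\Big\}+O(L^C\delta).\tag{14}$$
By (12), the right side stays below $L^{-1/3}$, so the imposed bound is never violated. In this range both $f_t$ and $m_{t/L}$ are uniformly within $o(1)$ of $m$. This completes the proof of Theorem 2.

At $T=\lfloor sL^2\rfloor$, the first term of (14) is $n^{-s+o(1)}$. The second is at most $n^{-s_*+o(1)}$ in absolute value. For $s>s_*$ this gives Theorem 3(ii).

For $s<s_*$ the first term dominates at every $t_1\le t\le T$. For $t\le t_1$, the argument for (12) gives $a_t\ge L^{-C}$. This proves Theorem 3(i). $\square$

### B.3 PROOF OF COROLLARY 1

For an admissible pilot, every contaminated observation has $v\le C_0$ for some constant $C_0$. By (7) with $\psi=1_{v\le C_0}$, the subsample contains at most $C\kappa+O_p(\sqrt n)$ such states. The entry of (10) corresponding to the constant function $\phi_0$ gives $n\ge c\kappa L$. Hence $\theta'_T=O_p(1/L)$. The risk formula follows from Theorem 2. $\square$

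### B.4 PROOF OF THEOREM 4

*Boundedness.* For a current residual $r$, put $w=\max(|r|,\rho_t)$. For any $r'$ we have $|r'|\le(r'^2/w+w)/2$, and at $r'=r$ the right side is at most $|r|+\rho_t/2$. One iteration therefore increases the mean absolute residual by at most $\bar\rho/2$.

With probability tending to one, the mean absolute residual at $\beta$ lies between $c|\beta-\beta_*|-C$ and $C|\beta-\beta_*|+C$ for all $\beta$. The first $T$ iterates thus stay in a fixed ball around $\beta_*$.

*Uniform estimates.* Let $p_\xi$ be the noise density and $r_i=Y_i-X_i^\top\beta$. Define
$$b(\beta)=\mathbb E[X\operatorname{sign}(Y-X^\top\beta)],\qquad H(\beta)=-\nabla b(\beta)=2\,\mathbb E[p_\xi(X^\top(\beta-\beta_*))XX^\top].$$
On the ball, $H$ is Lipschitz and uniformly positive definite. Since $b(\beta_*)=0$, we have $|b(\beta)|\asymp|\beta-\beta_*|$.

Put $\bar w_i=\max(|r_i|,\bar\rho)$. With probability tending to one, uniformly on the ball,
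$$\frac1N\sum_i\frac{X_iX_i^\top}{\bar w_i}=\ell H(\beta)+O(\ln\ell),\qquad\frac1N\sum_i\frac1{\bar w_i}=O(\ell),\qquad\frac1N\sum_i\frac{X_ir_i}{\bar w_i}=b(\beta)+O\Big(\sqrt{\frac\ell N}\Big).\tag{15}$$
To prove this, compute the first two expectations as in (6); the third is $b(\beta)+O(\bar\rho)$. In the first two averages, the summands and their variances are $O(1/\bar\rho)$. Bernstein's inequality bounds the probability of a deviation of one by $Ce^{-cN\bar\rho}=Ce^{-c\ell^2}$. Hoeffding's inequality handles the third average. All summands are $C\bar\rho^{-2}$-Lipschitz in $\beta$, so a union bound over a net of mesh $N^{-3}$ gives (15).

Replacing $\bar\rho$ by $\rho_t\le\bar\rho$ can only increase the first average in the semidefinite order. It changes the third by $O(\bar\rho\ell)$, because the second average bounds the proportion of residuals with $|r_i|<\bar\rho$ by $O(\bar\rho\ell)$.

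*Part (i).* Let $a_t$ be the norm of $\beta_t-\beta_*$ induced by $H(\beta_*)$. The increment $\beta_{t+1}-\beta_t$ is the inverse of the first average applied to the third, both taken at level $\rho_t$. Moreover,
$$b(\beta_t)=-H(\beta_*)(\beta_t-\beta_*)+O(a_t^2),\qquad H(\beta_t)\succeq\frac{H(\beta_*)}{1+Ca_t}.$$
Bounding the increment in the same norm gives
$$a_{t+1}\ge\Big(1-\frac{1+Ca_t+o(1)}\ell\Big)a_t-CN^{-1/2}.$$
Fix a small $\zeta\in(0,a_0)$. Whenever the sequence enters $[0,\zeta]$, it does so at a value at least $\zeta/2$. Iterating from the most recent entry shows that, for all $t\le T$,
$$a_t\ge\frac\zeta2N^{-s(1+C\zeta+o(1))}-C\ell N^{-1/2}.$$
Since $s<1/2$ and $\zeta$ is arbitrarily small, (i) follows.

*Part (ii).* When $\rho_t=\bar\rho$, (15) and a Taylor expansion of $b$ give
$$b(\beta_{t+1})=\Big(1-\frac1\ell\Big)b(\beta_t)+O\Big(\frac{\ln\ell}{\ell^2}|b(\beta_t)|+\frac1{\sqrt{\ell N}}\Big).$$
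Hence $|\beta_T-\beta_*|\le N^{-s+o(1)}+C\sqrt{\ell/N}$ with probability tending to one. Together with (i), this proves (ii). $\square$
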